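# The Carrying Capacity of Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many actions can a society learn about? We pose this question in the model of Koh and Li (2026), where myopic agents with heterogeneous tastes generate public signals about the actions they choose. We find a sharp threshold. With $K$ actions, efficient learning under full transparency requires the information in each signal to be at most $e^{-(\rho^*-o(1))K}$, for an explicit constant $\rho^*$. This bound holds for every experiment, and noisy bad news attains it. Under bad news the transition is abrupt: slightly below the critical menu size every high-value action survives, while slightly above it only a bounded number do. Enlarging the menu can therefore cause a discrete fall in long-run welfare. Efficiency costs exponentially many mistakes under transparency, but only $O(K\log K)$ when evidence can be delayed.

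## 1. Introduction

A long menu is valuable when tastes differ, because it offers each agent a close match. It is also fragile. The more actions there are, the nearer each agent is to indifference between her two favorites, and the more demand responds to small differences in reputation. When demand generates information and information builds reputation, small accidents can grow. How long a menu can social learning sustain?

We study this question in the model of Koh and Li (2026), henceforth KL. Actions, such as products or technologies, have unknown binary values. Agents arrive one at a time, add a bounded private taste to the public belief about each action, and choose the best. Each choice generates a public signal about the chosen action. Learning is efficient exactly when no high-value action is abandoned.

With two actions, KL show that slowing learning in the right way restores efficiency. If conclusive bad news arrives with a small probability $p$, the probability of failure in a balanced environment is at most $2e^{-c/p}$. This suggests that a modest slowdown is enough. We determine how the required slowdown depends on the number $K$ of actions, taking the actions to be ex ante identical.

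**Capacity under full transparency.** Let $\mu_0$ be the prior, let tastes have density $f$ on $[0,\bar\lambda]$, and let $h$ be the squared Hellinger distance between the two signal distributions. Theorem 1 identifies the *carrying capacity*

$$K^*=\frac{\log(1/h)}{\rho^*},\qquad \rho^*=2f(\bar\lambda)\,\mu_0\log\frac{1-\bar\lambda}{\mu_0}.$$

Above capacity, the efficiency probability tends to zero under every experiment. Below capacity, it tends to one under binary bad news. The first statement needs no restriction on likelihood ratios.

**What happens above capacity?** One might expect an overloaded society to keep about as many actions as it could carry. Theorem 2 shows that, under bad news, it loses almost all of them. A menu one percent below a large capacity retains about $\mu_0K$ actions. A menu one percent above it retains $O(1)$.

**What is the value of design?** Theorem 3 counts the agents who choose a low-value action. The least count compatible with efficiency under transparency is $e^{(\rho^*+o(1))K}$. A designer who can delay evidence needs only $O(K\log K)$, for any fixed experiment.

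### 1.1 Related Literature

**Social learning from outcomes.** KL is the closest paper. We take from it the model, the efficiency criterion, a bound on posterior downcrossings, and the accumulation policy. Our sufficiency proof follows the martingale and Grönwall strategy of their Theorem 2. KL remark that their results have analogs with more actions, but do not study the dependence on the number of actions. Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022) study the speed of learning about a single product.

**Myopic agents and many arms.** Banihashem, Hajiaghayi, Shin and Slivkins (2023) prove learning failures without taste heterogeneity, including with many arms. Bayati, Hamidi, Johari and Khosravi (2020) show that having many arms helps a greedy algorithm find one good arm. Our agents need all of them. Immorlica, Mao and Tzamos (2019) obtain a logarithmic number of explored items in a Gaussian search model where one inspection reveals quality. Their logarithm is in the horizon, and does not come from the gradual feedback studied here. Sellke and Slivkins (2021) study how the cost of exploration scales with the number of arms under private recommendations. Baek, Dinev and Lykouris (2026) study a platform that explores by choosing assortments.

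**Reinforcement and instability.** Lock-in through early accidents goes back to Arthur (1989), and Gottfried and Grosskinsky (2023) give a general account of the associated urns with a fixed number of colors. That noise of size $\epsilon$ escapes an unstable equilibrium in time proportional to $\log(1/\epsilon)$ is classical (Kifer, 1981). The growth of demand elasticity with the number of firms is familiar from Perloff and Salop (1985). These two ideas suggest the value of $\rho^*$. Proving it requires handling a dimension and a rate of instability that both diverge, together with an arbitrary noise distribution that changes with the dimension.

## 2. Model

**Actions, preferences, payoffs.** There are $K$ actions with independent values $\theta_i\in\{0,1\}$, where $\Pr(\theta_i=1)=\mu_0$. Call action $i$ *good* if $\theta_i=1$ and *bad* otherwise, and let $M$ be the number of good actions. Agent $t=0,1,\dots$ obtains $\theta_i+\lambda_{it}$ from action $i$.

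Tastes $\lambda_{it}$ are i.i.d. across actions and agents. Their distribution $F$ has a positive Lipschitz density $f$ on its support $[0,\bar\lambda]$. Put $\kappa=f(\bar\lambda)$ and $\bar\mu=1-\bar\lambda$. As in KL, $0<\mu_0<\bar\mu$.

**Signals and choices.** Choosing $i$ generates a signal with law $\phi^{\theta_i}$. Signals are conditionally independent given $\theta$, and tastes are independent of values and signals. The experiment $\phi=(\phi^0,\phi^1)$ is any pair of distinct probability measures. Under *full transparency*, agent $t$ sees all past choices and signals, forms beliefs $\mu_{it}$, and chooses the action $i_t$ that maximizes $\mu_{it}+\lambda_{it}$.

The *speed* of an experiment is

$$h=1-\int\sqrt{d\phi^0\,d\phi^1}\in(0,1].$$

Under *binary bad news* with parameter $p$, a bad action is exposed with probability $p$ each time it is chosen, and a good action is never exposed. Then $p/2\le h\le p$.

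**Outcomes.** An action *survives* if it is chosen infinitely often. Let $S$ be the number of survivors and $\mathsf{Err}$ the number of agents who choose a bad action. The event of *efficiency* is

$$E=\Big\{\max_i(\theta_i+\lambda_{it})-(\theta_{i_t}+\lambda_{i_tt})\to0\Big\},\qquad V=\Pr(E).$$

**Asymptotics.** We fix $(F,\mu_0)$, let $K\to\infty$ along any sequence, and allow the experiment to depend on $K$. "With high probability" (w.h.p.) means with probability tending to one.

## 3. Capacity under Transparency

**When is learning efficient?** The following extends an observation of KL to $K$ actions.

**Lemma 1.** *Almost surely on $\{M\ge1\}$, every survivor is good, and $E$ occurs if and only if $S=M$.*

Our main result says when all good actions survive. Recall that $\rho^*=2\kappa\mu_0\log(\bar\mu/\mu_0)$.

**Theorem 1.** *Under full transparency:*

*(i) **Necessity.** For any experiments with $\limsup\frac1K\log\frac1h<\rho^*$, we have $V\to0$.*

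*(ii) **Sufficiency.** For binary bad news with $\liminf\frac1K\log\frac1p>\rho^*$, we have $V\to1$.*

Thus binary bad news has, to first order, the largest capacity among experiments of a given speed.

*Proof sketch.* The proof is in Appendix B. Suppose the good actions travel in a tight pack, currently at belief $m$. Three facts determine the threshold.

1. Beliefs are calibrated, so a pack with $\mu_0K$ good members has about $\mu_0K/m$ members in all.
2. In a pack of size $k$, a small belief advantage $d$ raises an action's demand by the proportion $\kappa kd$. Gaps therefore grow at the exponential rate $\kappa k$ per unit increase in $m$.
3. The random arrival of tastes creates gaps of at least about $\sqrt h$, up to powers of $K$.

An action is safe once its belief stays above $\bar\mu$. By the time the pack gets there, gaps have grown to about

$$\sqrt h\,\exp\Big(\int_{\mu_0}^{\bar\mu}\frac{\kappa\mu_0K}{m}\,dm\Big)=\sqrt h\,e^{\rho^*K/2}.$$

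The threshold is where this quantity ceases to be small.

The difficulty in (i) is that signal noise can close gaps as well as open them, and can act at many scales. We select a scale at which noise is rare for any one action but occurs for many of the $K$ actions. Gaps of that size open early, and later noise usually leaves them intact.

**Example 1.** Let tastes be uniform. If $\bar\lambda=0.5$ and $\mu_0=0.1$, as in KL's illustration, then $e^{\rho^*}=5^{0.4}\approx1.9$. On the exponential scale, each additional action nearly halves the admissible speed. If $\bar\lambda=0.1$ and $\mu_0=0.3$, the factor is $3^6=729$. ◇

**How much variety is lost?** Theorem 1 leaves open whether one good action is abandoned or nearly all are.

**Theorem 2.** *Under full transparency and binary bad news, suppose that $\limsup\frac1K\log\frac1p<\rho^*$ and $p\le K^{-12}$. Then the number of survivors is bounded in probability:*

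$$\lim_{k\to\infty}\ \limsup_{K\to\infty}\ \Pr(S>k)=0.$$

The proof is in Appendix C. Early randomness places the actions like a Gaussian sample, which the dynamics then magnify. Gaps at the front grow at least as fast as gaps behind, up to a bounded factor. No large group of leaders can therefore break away and stay together.

Let $\Pi$ be the agents' long-run average payoff.

**Corollary 1 (Choice overload).** *Fix $\epsilon\in(0,1)$, and let $p\to0$ under binary bad news.*

*(i) If $K\sim(1-\epsilon)K^*$, then $S/K\to\mu_0$ in probability and $\mathbb E\,\Pi\to1+\bar\lambda$.*

*(ii) If $(1+\epsilon)K^*\le K\le p^{-1/12}$, then $S$ is bounded in probability and $\limsup\mathbb E\,\Pi<1+\bar\lambda$.*

The agents here are fully rational and have no costs of search or attention. The larger menu hurts them only through what society learns.

## 4. The Value of Design

KL obtain approximate efficiency both by weakening signals and by delaying them. With many actions these remedies have very different costs. The *accumulation policy* with horizon $T$ shows no signals to the first $T$ agents and all past signals to every later agent.

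**Theorem 3.**

*(i) Under full transparency, any experiments with $\liminf V>0$ have $\mathsf{Err}\ge e^{(\rho^*-o(1))K}$ w.h.p.*

*(ii) Under full transparency, some binary bad news experiments have $V\to1$ and $\mathsf{Err}\le e^{(\rho^*+o(1))K}$ w.h.p.*

*(iii) For any experiments, the accumulation policy with $T=2K\lceil8h^{-1}\log K\rceil$ has $V\to1$ and $\mathsf{Err}\le T$ w.h.p.*

Part (iii) is a quantitative form of KL's accumulation argument. Part (i) covers every rating scale that garbles each review separately by a fixed rule, since such a scale is itself an experiment.

## 5. Conclusion

Transparent social learning can carry a number of actions that is only logarithmic in its slowness. We close with two remarks.

**1. Curation and delay.** A transparent platform can raise long-run welfare by deleting products at random before learning begins. A platform that can postpone disclosure has no such need.

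**2. Scope.** Our results are asymptotic. They use symmetric actions and a taste density that is positive at its upper endpoint. We have not described the critical window. We prove the collapse to boundedly many survivors only for binary bad news with $K\le p^{-1/12}$, whereas Theorem 1(i) has neither restriction.

---

# Appendix

## A. Preliminaries

**Notation.** Let $\mathsf L(m)=\log\frac m{1-m}$, with inverse $\ell$. Write $x_i=\mathsf L(\mu_i)$, $x_0=\mathsf L(\mu_0)$ and $\bar X=\mathsf L(\bar\mu)$. Define

$$\rho(X)=2\kappa\mu_0\int_{x_0}^X(1-\ell(x))\,dx=2\kappa\mu_0\log\frac{\ell(X)}{\mu_0},$$

so that $\rho^*=\rho(\bar X)$. Positive constants $c,C$ may change from line to line. They depend on $(F,\mu_0)$ and on levels fixed within a proof, but not on $K$ or $\phi$. We take $K$ large throughout.

Draw each action's signals in advance, and let $m_i(k)$ be the posterior after its first $k$ signals. The pairs $(\theta_i,m_i(\cdot))$ are i.i.d. across $i$. Let $\Gamma_i$ be the probability that $i$ is chosen at current beliefs.

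Except in the proof of Theorem 3, we let agents arrive at the jumps of an independent unit-rate Poisson process. This changes none of $E$, $S$ and $\mathsf{Err}$. Action $i$ is then chosen with intensity $\Gamma_i$, and almost surely it survives if and only if $\int_0^\infty\Gamma_i\,dt=\infty$.

### A.1 Demand

Given beliefs $\mu$, let $F_l(y)=F(\bar\lambda+y-\mu_l)$, $f_l=F_l'$ and $G=\prod_lF_l$. The function $G$ is nondecreasing.

**Lemma 2.** *Let $d=\mu_i-\mu_j\ge0$.*

*(a) We have $\Gamma_i\ge\Gamma_j$, $\int_{-\infty}^{\mu_i}G\le C\Gamma_i$, and $\Gamma_i-\Gamma_j=\kappa\int_{\mu_j}^{\mu_i}G+O(d\,\Gamma_i)$. In particular,*

$$\Gamma_i-\Gamma_j\ge\frac d{1+Cd}\big(\kappa G(\mu_j)-C\Gamma_j\big).\tag{1}$$

*(b) We have $\Gamma_j\le G(\mu_j)$. If $k\ge1$ actions other than $j$ have beliefs at least $\mu_j-\omega$, where $\omega\ge0$, then $\Gamma_j\le C(\omega+1/k)G(\mu_j)$. If these beliefs are within $\omega$ of $\mu_j$, then $\Gamma_j\le(1+o(1))G(\mu_j)/k$ as $k\to\infty$ and $k\omega\to0$.*

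*(c) If $k\ge C$ actions other than $j$ have beliefs at least $\mu_j$, then $\Gamma_i-\Gamma_j\ge ckd\,\Gamma_j$.*

*Proof.* (a) Exchanging $\lambda_i$ and $\lambda_j$ maps the event that $j$ is chosen into the event that $i$ is chosen, so $\Gamma_i\ge\Gamma_j$.

Let $P=\prod_{l\ne i,j}F_l$. Then $\Gamma_i=\int f_iF_jP$. Since $G\le F_jP$, and $G$ vanishes below $\mu_i-\bar\lambda$, the second claim follows. It implies the third when $d>\bar\lambda/2$.

For $d\le\bar\lambda/2$, write

$$\Gamma_i-\Gamma_j=\int_{\mu_i-\bar\lambda}^{\mu_i}(f_iF_j-f_jF_i)P.$$

Above $\mu_j$ the integrand is $(f_i/F_i)G=(\kappa+O(d))G$. Below $\mu_j$ it is $O(d)P$, because $f$ is Lipschitz. As $P$ is nondecreasing,

$$\int_{\mu_i-\bar\lambda}^{\mu_i}P\le2\int_{\mu_i-\bar\lambda/2}^{\mu_i}P\le C\Gamma_i.$$

This proves the third claim, and (1) follows by rearranging.

(b) We have

$$\Gamma_j=\int_0^{\bar\lambda}f(\bar\lambda-w)\prod_{l\ne j}F_l(\mu_j-w)\,dw\le G(\mu_j).$$

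On $(\mu_l-\bar\lambda,\mu_l)$ we have $(\log F_l)'\ge f_l$. Each of the $k$ actions therefore satisfies $F_l(\mu_j-w)\le F_l(\mu_j)e^{-c(w-\omega)^+}$. Integrating gives the second bound.

For the third, when $w\le k^{-1/2}$ we may replace $c$ by $\kappa-o(1)$, and $f(\bar\lambda-w)=\kappa+o(1)$. Larger $w$ contribute $o(1/k)\,G(\mu_j)$.

(c) Combine (1) with (b) at $\omega=0$. ∎

### A.2 Posterior bounds

**Lemma 3.**

*(a) Given past signals, $m_i(k+1)-m_i(k)$ has mean zero and second moment at most $h$.*

*(b) $\Pr\big(|m_i(k)-\theta_i|>\epsilon\text{ for some }k\ge N\big)\le\epsilon^{-1/2}e^{-hN}$.*

*(c) The probability of ever falling from belief $m$ to $m'<m$ or below is at most $\frac{1-m}{1-m'}\le1-(m-m')$. This also holds conditional on $\theta_i=1$.*

*Proof.* Let $g_0,g_1$ be the signal densities with respect to a common dominating measure.

(a) At belief $m$ the second moment is

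$$m^2(1-m)^2\int\frac{(g_1-g_0)^2}{mg_1+(1-m)g_0}\le\frac14\int\frac{(g_1-g_0)^2}{g_1+g_0}\le\frac12\int(\sqrt{g_1}-\sqrt{g_0})^2=h.$$

(b) Given $\theta_i=1$, the process $\sqrt{(1-m_i(k))/m_i(k)}$ is a supermartingale with mean $\sqrt{(1-\mu_0)/\mu_0}\,(1-h)^k$. Apply the maximal inequality from $k=N$ at level $\sqrt\epsilon$. Argue symmetrically for $\theta_i=0$, and average over $\theta_i$.

(c) As in KL, $1-m_i(k)$ is a martingale, and it is a supermartingale given $\theta_i=1$. Indeed, the next belief $m^+$ then has mean $\mathbb E[(m^+)^2]/m\ge m$. Apply the maximal inequality. ∎

*Proof of Lemma 1.* Beliefs converge, and a survivor's belief converges to its value. A good action has a positive limit belief. An action with the largest limit belief is eventually chosen with probability bounded away from zero, so it survives. On $\{M\ge1\}$ its limit belief is therefore one.

A bad survivor would eventually trail this action by more than $\bar\lambda$ and never be chosen again, which is a contradiction. If all good actions survive, their beliefs tend to one and $E$ follows. If a good action does not survive, infinitely many agents prefer it to every other action by $\bar\lambda/2$, and $E$ fails. ∎

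### A.3 Falling behind

Let $n=\lceil\sqrt K\rceil$ and $T^*=K^4/h$.

**Lemma 4.** *Fix $\hat\mu\in(0,\bar\mu)$. The following hold w.h.p.*

*(a) After time $T^*$, no action with belief at most $\hat\mu$ is chosen. Moreover, $\mathsf{Err}\le3T^*$.*

*(b) No belief that reaches $1-K^{-2}$ later falls below $\bar\mu$.*

*(c) For all $j$ and $t$: if $\mu_j(t)\le\hat\mu$, and $n$ actions have beliefs at least $\mu_j(t)+K^{-1/4}$ at all times from $t$ on, then $j$ does not survive.*

*Proof.* (a) Let $N=\lceil K/h\rceil$. By Lemma 3, w.h.p. $|m_i(k)-\theta_i|\le1/K$ for all $i$ and all $k\ge N$, and some action's belief always exceeds $\mu_0/2$.

The current leader is chosen with intensity at least $1/K$. So w.h.p. leaders are chosen more than $KN$ times by time $T^*$, and some action is chosen $N+1$ times while leading. On the last of these occasions its belief exceeds $\mu_0/2$. It is therefore good, and its belief stays at least $1-1/K>\hat\mu+\bar\lambda$. This proves the first claim.

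W.h.p. at most $2T^*$ agents arrive by time $T^*$. Afterward each bad action is chosen at most $N$ times.

(b) Use Lemma 3(c) and a union bound.

(c) Let $\epsilon=K^{-1/4}/3$. Let $B_j$ be the sum of those jumps of $\mu_j$ that occur while $n$ actions lead $j$ by at least $\epsilon$. At such times $\Gamma_j\le G(\mu_j)\le e^{-cn\epsilon}$. Thus $B_j$ is a martingale with $\mathbb E B_j(T^*)^2\le K^4e^{-cn\epsilon}$. By Doob's inequality, w.h.p. $|B_j|\le\epsilon$ on $[0,T^*]$ for all $j$.

Under the hypothesis of (c), induction over jumps then keeps $\mu_j$ at most $\mu_j(t)+2\epsilon$ on $[t,T^*]$. Now apply (a) with a slightly larger $\hat\mu$. ∎

## B. Proof of Theorem 1

### B.1 Necessity

Fix $x_0<X<X'<\bar X$ such that $\rho(X)>\limsup\frac1K\log\frac1h$. Put $c_*=(\bar X-X')/2$, and use Lemma 4 with $\hat\mu=\ell(X'+c_*)$. Set

$$\alpha=K^{-1/32},\qquad\eta=\alpha^4,\qquad r=\lceil\log^3K\rceil,\qquad\delta=1/\log K.$$

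Let $Z\in(-\infty,\infty]$ be the log-likelihood ratio of a signal drawn from $\phi^1$. Write $[z]_w$ for $z$ clipped to $[-w,w]$.

**Outline.** Step 1 disposes of experiments with substantial noise. For the rest, Step 2 selects a noise scale $\sigma\ge\sqrt h$. Step 3 shows that many gaps of size $\sigma$ open early. Steps 4 and 5 amplify them.

**Step 1: Reduction to small noise.** Run a random walk with steps distributed as $Z$ until the step $\nu$ at which it leaves $(-\eta,\eta)$. Since $\Pr(Z\ne0)>0$, we have $\mathbb E\nu<\infty$. Let $\pi_-$ be the probability of a downward exit, and $\pi_+$ the probability that the last step exceeds $3\eta$. By passing to subsequences, we may treat three cases separately.

Suppose $\pi_-\ge\eta^2$. W.h.p. some good action's signal sequence takes its log-odds to $x_0-\eta$ or below. By Lemma 3(c), w.h.p. $c\eta K\ge n$ actions stay above $x_0-\eta/2$ forever. On $E$ the first action survives, so the fall actually occurs. This contradicts Lemma 4(c), and hence $V\to0$.

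Suppose $\pi_+\ge\eta^2$. With probability at least $c\eta^3$, an action is good, first leaves $(x_0-\eta,x_0+\eta)$ by jumping above $x_0+2\eta$, and then stays above $x_0+3\eta/2$. Since $\eta^3K=K^{5/8}$, w.h.p. there are $n+1$ such actions. On $E$ all of them make their jumps. Just before the last one does, it satisfies the hypothesis of Lemma 4(c). Again $V\to0$.

From now on, assume $\pi_\pm<\eta^2$. Let $Y=[Z]_{3\eta}$ and $b_0=\mathbb EY$. The walk with steps $Y$ has the same exit time and exit side, and it ends in $[-4\eta,4\eta]$. Wald's identity gives $b_0\,\mathbb E\nu\ge\eta/2$. Optional stopping also gives

$$(\mathbb EY^2-2\eta b_0)\,\mathbb E\nu\le16\eta^2,\qquad \Pr(|Z|>3\eta)\,\mathbb E\nu\le\pi_++\pi_-.$$

Therefore

$$\mathbb EY^2\le34\eta b_0,\qquad\Pr(|Z|>3\eta)\le4\eta b_0.\tag{2}$$

We next show that $b_0\asymp h$. With $s_0=1-\mathbb Ee^{-Z}\ge0$,

$$\mathbb E[Z]_2=s_0+\mathbb E\big([Z]_2-1+e^{-Z}\big),\qquad2h=s_0+\mathbb E(1-e^{-Z/2})^2.$$

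The ratio of the two integrands is positive and continuous, with limit $2$ at zero and limit $1$ at $\pm\infty$. So $\mathbb E[Z]_2\asymp h$. By (2), $|\mathbb E[Z]_2-b_0|\le8\eta b_0$.

**Step 2: The noise scale.** The function $g(w)=\mathbb E[Z]_w^2/w^2$ is continuous. It satisfies $g(0+)=\Pr(Z\ne0)\ge b_0/(3\eta)$, and $g(\alpha)\le38\alpha^2b_0$ by (2). Choose $\sigma\in(0,\alpha)$ with

$$g(\sigma)=\alpha b_0,$$

and let $b=\mathbb E[Z]_\sigma$. Then $\Pr(|Z|>\sigma)\le\alpha b_0$. Together with (2), this gives $|b-b_0|\le\alpha^2b_0$. Since $b^2\le\alpha b_0\sigma^2$,

$$b\asymp h,\qquad\sigma\ge\sqrt h.\tag{3}$$

In the rest of this step and in Step 3, we condition on a value of $\theta$ with $M\ge\mu_0K/2$. For a good action define

$$y_i(t)=x_0+b\int_0^t\Gamma_i,\qquad e_i=x_i-y_i.$$

The expected number of times $i$ is chosen while $y_i\le3\log K$ is at most $Cb^{-1}\log K$.

Call $i$ *tame* if $|e_i|\le\alpha$ throughout that period. By (2), the probability of a jump larger than $3\eta$ in the period is at most $C\eta\log K$. Without such jumps, $e_i$ agrees with a martingale of second moment at most $C\eta\log K$, plus a drift of at most $C\alpha^2\log K$. By Doob's inequality,

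$$\Pr(i\text{ is not tame})\le C\alpha^2\log K.\tag{4}$$

For a stopping time $\tau$ with $x_i(\tau)$ finite, call $i$ *regular from $\tau$* if $|e_i(t)-e_i(\tau)|\le\sigma/40$ for all $t\ge\tau$ with $y_i(t)\le3\log K$. The same argument, clipping at $\sigma$, gives

$$\Pr(i\text{ is not regular from }\tau\mid\text{history at }\tau)\le C\alpha\log K.\tag{5}$$

**Step 3: Many pairs split early.** Match the good actions into $\lfloor M/2\rfloor$ pairs, uniformly at random and independently of the process. For a pair $\{i,j\}$ let

$$H=x_i-x_j,\qquad u(t)=b\int_0^t(\Gamma_i+\Gamma_j).$$

Stop the pair at the first time $\tau$ at which $|H|\ge\sigma/2$, or $u=\delta$, or $\max(|e_i|,|e_j|)>\alpha$. Say that the pair *splits* if, at $\tau$, $|H|\ge\sigma/2$ and $\max(|e_i|,|e_j|)\le\alpha$. Before $\tau$, both log-odds are within $\delta+\alpha$ of $x_0$.

Rank all actions by belief, breaking ties by index. Call a time *exceptional* for the pair if both members are among the top $r$. Let $\tilde u$ be the part of $u$ accumulated at other times.

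We always have $H(\Gamma_i-\Gamma_j)\ge0$. At nonexceptional times before $\tau$, Lemma 2(c) gives $|\Gamma_i-\Gamma_j|\ge cr|H|\min(\Gamma_i,\Gamma_j)$. Since $r|H|\le1$, there is a constant $c_1>0$ such that, at these times,

$$H(\Gamma_i-\Gamma_j)\ge c_1rH^2(\Gamma_i+\Gamma_j).$$

Let $\tilde H$ be $H$ with its jumps clipped at $\sigma$. It equals $H$ before $\tau$, and $|\tilde H(\tau)|\le3\sigma/2$. The drift of $\tilde H^2/\sigma^2$ before $\tau$ is

$$2bH(\Gamma_i-\Gamma_j)/\sigma^2+\alpha b_0(\Gamma_i+\Gamma_j).$$

It follows that

$$W=\Big(\frac{\tilde H^2}{\sigma^2}+\frac\alpha{4c_1r}\Big)e^{-2c_1r\tilde u},$$

stopped at $\tau$, is a submartingale with values in $[0,3]$. Its martingale part has second moment at most $9$, as one sees by expanding $W^2$. Different pairs never jump together, so their martingale parts are orthogonal. By Chebyshev's inequality, w.h.p.

$$\sum_{\text{pairs}}W(\infty)\ge\frac{\lfloor M/2\rfloor\alpha}{4c_1r}-K^{2/3}\ge\frac{cK\alpha}r.\tag{6}$$

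On $E$ every pair stops. A stopped pair that does not split falls into one of three classes.

- It has a member that is not tame. By (4), w.h.p. there are at most $K\alpha^2\log^2K$ such pairs.
- It has $\tilde u(\tau)\ge\delta/2$. Such pairs contribute at most $3Ke^{-c_1r\delta}=o(1)$ to (6).
- It has $(u-\tilde u)(\tau)\ge\delta/2$.

To count the last class, note that $(u-\tilde u)(\tau)\le\chi_i+\chi_j$, where

$$\chi_i=b\int_0^\infty\Gamma_i\,\mathbf 1\{y_i\le x_0+\delta\}\,\mathbf 1\{i\text{'s partner is among the top }r\}\,dt.$$

Given the whole trajectory, the last indicator has mean at most $r/(M-1)$. So $\mathbb E\sum_i\chi_i\le2r\delta$, and w.h.p. the last class has at most $r^2$ pairs.

All three contributions are $o(K\alpha/r)$. Hence, on $E$ and outside an event of vanishing probability, at least $2n$ pairs split.

Apply (5) at each of the first $2n$ splitting times. By Markov's inequality, w.h.p. at most $n$ of these pairs have a member that is not regular from its splitting time. Select $n$ pairs whose members are both regular, and let $t_0$ be the last of their splitting times.

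Let $R$ consist of the selected actions and all good actions that are regular from time zero. By (5), w.h.p. $|R|=(1+o(1))\mu_0K$. For $i\in R$, and times $t,t'\ge t_0$ at which $y_i\le3\log K$,

$$|e_i(t)|\le2\alpha,\qquad|e_i(t)-e_i(t')|\le\sigma/20.\tag{7}$$

Once $y_i$ reaches $3\log K$, Lemma 4(b) gives $x_i\ge\bar X$ forever.

We need one more event. Call a time *calibrated* if, for each $j$, the set $J$ of actions with beliefs within $K^{-2}$ of $\mu_j$ satisfies

$$\sum_{l\in J}(\theta_l-\mu_l)\le K^{2/3}.$$

Given the public history, values are independent with means $\mu_l$. By Hoeffding's inequality, a fixed time is uncalibrated with probability at most $Ke^{-2K^{1/3}}$. By Fubini's theorem, w.h.p. the uncalibrated times in $[0,T^*]$ have total length at most $1/(Kh)$.

The rest of the proof is pathwise. We assume $E$ and all the high-probability events above, and derive a contradiction.

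**Step 4: A gap of $K^{-2}$ leads to abandonment.** Say that $j\in R$ *trails by $\Delta$* at time $t_1\ge t_0$ if some set $A$ of $n$ members of $R$ have log-odds at least $x_j(t_1)+\Delta$. Suppose this holds with $\Delta\ge\sigma/3$, and define

$$D(t)=\frac\Delta2+\min_{i\in A}\big[(y_i-y_j)(t)-(y_i-y_j)(t_1)\big].$$

While $y_j\le X'$, (7) and the sentence after it give

$$x_i-x_j\ge\min(D,c_*)\quad\text{for all }i\in A.\tag{8}$$

So $D$ is nondecreasing during this period. By Lemma 2(c), $\dot D\ge cn\min(D,c_*)\,\dot y_j$ almost everywhere.

Suppose also that $\Delta\ge K^{-2}$ and $y_j(t_1)\le X+4\alpha$. Since $j$ survives, $y_j\to\infty$. Then $D$ reaches $c_*$ at some time $t$, after $y_j$ has risen by only $O(n^{-1}\log K)$. From then on, every $i\in A$ has log-odds at least $x_j(t)+c_*/2$. This contradicts Lemma 4(c). We conclude:

$$\text{from }t_0\text{ on, no }j\in R\text{ with }y_j\le X+4\alpha\text{ trails by }\max(\sigma/3,K^{-2}).\tag{9}$$

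**Step 5: Amplification at the sharp rate.** In each selected pair, the member that leads at the split keeps a lead of at least $\sigma/2-\sigma/20$ until one of the two $y$-values reaches $3\log K$. This is because the leader has the larger intensity and both members are regular. If that time comes, the leader stays at or above $\bar X$ afterward, by Lemma 4(b).

Let $j$ be the lowest, at time $t_0$, of the $n$ members that trailed at their splits. The last pair has just split, so $y_j(t_0)=x_0+o(1)$. Thus $j$ trails by $\sigma/3$ at $t_0$, and (9) forces $\sigma/3<K^{-2}$. Define $A$ and $D$ as in Step 4, with $D(t_0)=\sigma/6$.

While $y_j\le X$, apply (9) to the currently lowest member of $R$. It shows that all but fewer than $n$ members of $R$ have log-odds within $K^{-2}$ of the lowest. This window contains a member of $A$, and hence also contains $j$. So $D\le K^{-2}$ by (8), and at least $(1-o(1))\mu_0K$ good actions have beliefs within $K^{-2}$ of $\mu_j$.

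At a calibrated time, at least $(1-o(1))\mu_0K/\mu_j$ actions therefore have beliefs within $K^{-2}$ of $\mu_j$. By (8), each $i\in A$ has $\mu_i-\mu_j\ge(1-o(1))\mu_j(1-\mu_j)D$. Now (1) and the last part of Lemma 2(b) give

$$\dot D\ge(1-o(1))\,\kappa\mu_0K\,(1-\ell(y_j))\,D\,\dot y_j.$$

Since $j$ survives, Lemma 4(a) implies that $y_j$ reaches $X$ before $T^*$. By (3), it moves only $o(1)$ at uncalibrated times, and $D$ does not decrease at those times. Integrating and using (3),

$$K^{-2}\ge\frac{\sqrt h}6\exp\Big(\big(\tfrac12\rho(X)-o(1)\big)K\Big).$$

This contradicts the choice of $X$. Hence $V\to0$. ∎

### B.2 Sufficiency

The estimates in this subsection assume only binary bad news with $p\le K^{-12}$. We reuse them for Theorem 2.

Let $a=-\log(1-p)$ and $\zeta=K\sqrt a$. Let $N_i(t)$ count the choices of $i$, and redefine

$$y_i=x_0+a\int_0^t\Gamma_i,\qquad e_i=aN_i-a\int_0^t\Gamma_i.$$

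Call an action *live* until it is exposed. A live action has $x_i=y_i+e_i$. Fix a level $B>\bar X$. By Doob's inequality and a union bound, w.h.p.

$$|e_i|\le\zeta/2\quad\text{for every }i,\text{ as long as }y_i\le B+1.\tag{10}$$

An action's first $k$ signals contain no bad news with probability $\mu_0/\ell(x_0+ak)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. the fraction of such actions is $\mu_0/\ell(x_0+ak)+o(1)$, uniformly in $k$. We work on these events.

Fix a good action, and write $y_*$ for its $y$-value. Let

$$w=\zeta+\max_{i,j\text{ live}}(y_i-y_j),$$

and let $t_2$ be the first time at which $w=K^{-2}$ or $y_*=B$.

Before $t_2$, the live log-odds lie in a window of width $K^{-2}$, and every exposed action lay in that window just before its exposure. The number $L$ of live actions is therefore $(1+o(1))\mu_0K/\ell(y_*)$.

Exposed actions have total demand at most $KG(0)\le Ke^{-cK}$. On the range of live beliefs, $G=1-O(1/K)$. So Lemma 2(a) gives, for live $i$ and $j$,

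$$\Gamma_i=\frac1L+O(K^{-2}),\qquad\Gamma_i-\Gamma_j=\big(\kappa\ell'(y_*)+O(1/K)\big)(x_i-x_j).\tag{11}$$

In particular $at_2=O(K)$, and for $t\le t_2$,

$$\Lambda(t):=a\kappa\int_0^t\ell'(y_*)=\big(\tfrac12\rho(y_*(t))+o(1)\big)K.\tag{12}$$

For $t'\le t\le t_2$, Grönwall's inequality applied to (10) and (11) gives

$$w(t)\le Cw(t')\,e^{\Lambda(t)-\Lambda(t')}.\tag{13}$$

For good $i,j$ with $(y_i-y_j)(t')>\zeta$, it also gives

$$(y_i-y_j-\zeta)(t)\ge c\,(y_i-y_j-\zeta)(t')\,e^{\Lambda(t)-\Lambda(t')}.\tag{14}$$

*Proof of Theorem 1(ii).* Choose $B>\bar X$ with $\rho(B)<\liminf\frac1K\log\frac1p$. By (12) and (13),

$$w(t_2)\le CK\sqrt a\,e^{(\rho(B)/2+o(1))K}=o(K^{-2}).$$

Hence $y_*(t_2)=B$, and every good action has belief above $\bar\mu$ at time $t_2$. These beliefs never fall, so each good action's choice probability stays bounded away from zero. All good actions survive, and Lemma 1 applies. ∎

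## C. Proofs of Remaining Results

### C.1 Proof of Theorem 2

Fix $X\in(x_0,\bar X)$ with $\rho(X)>\limsup\frac1K\log\frac1p$, and put $\gamma=(\bar X-X)/4$. Choose $B>\bar X$ such that

$$\ell(B-1)>\ell(X+3\gamma)+\bar\lambda.$$

We use the notation and events of Appendix B.2. Given $\epsilon>0$, we find a constant $k_0$ with $\liminf\Pr(S\le k_0)\ge1-\epsilon$.

**Step 1: Early positions are Gaussian.** Let $\beta=\kappa\ell'(x_0)$, and define $t_1$ by $e^{a\beta t_1}=K^2$. Up to $\min(t_1,t_2)$ we have $y_*-x_0=O(K^{-1}\log K)$ and $\Lambda\le2\log K+o(1)$. By (13), $w\le CK^2\zeta=o(K^{-2})$ during this period. Hence $t_1<t_2$.

The expected number of exposures by $t_1$ is at most $pt_1=O(\log K)$. So by (11), w.h.p. every good action has $|\Gamma_i-1/K|\le CK^{-2}\log^2K$ on $[0,t_1]$.

Construct the process from independent unit-rate Poisson measures on $\mathbb R_+\times[0,1]$, one for each action. Action $i$ is chosen at its atoms $(t,v)$ with $v\le\Gamma_i(t-)$. Let $N_i'$ count its atoms with $v\le1/K$, and put

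$$U_i(t)=\int_0^te^{-a\beta u}\,de_i(u),\qquad U_i'(t)=a\int_0^te^{-a\beta u}\big(dN_i'(u)-du/K\big).$$

The variables $U_i'(t_1)$ are i.i.d. and independent of $\theta$, with variance $s^2\asymp a/K$.

We use the martingale Bernstein inequality. If a martingale starts at zero and has jumps at most $a$, the probability that its absolute value reaches $z$ while its predictable variation is at most $v$ is at most $2e^{-z^2/(2v+2az)}$. On the event above, $U_i-U_i'$ has predictable variation at most $Cs^2K^{-1}\log^2K$. Also $a/s=O(K^{-5})$. So w.h.p., for all good $i$ and all $t\le t_1$,

$$|U_i-U_i'|\le sK^{-1/3},\qquad|U_i'|\le s\log K.$$

For good $i,j$, let $Q=e^{-a\beta t}(x_i-x_j)$. By (11),

$$Q(t)=U_i(t)-U_j(t)+O\big(K^{-1}\log^2K\big)\sup_{[0,t]}|Q|.$$

Hence $Q(t_1)=U_i'(t_1)-U_j'(t_1)+O(sK^{-1/3})$.

By the Berry–Esseen theorem, the distribution function of $U_i'(t_1)/s$ is within $Ca/s=O(K^{-5})$ of the standard normal. Quantile coupling gives i.i.d. standard normals $z_i$ with $|U_i'(t_1)/s-z_i|\le1/K$ whenever $|z_i|\le\sqrt{3\log K}$. Since $\zeta=O(K^{3/2}s)$, w.h.p. all good $i,j$ satisfy

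$$(y_i-y_j)(t_1)=K^2s\,\big(z_i-z_j+O(K^{-1/3})\big).\tag{15}$$

Label the good actions so that $z_1>\dots>z_M$. We use two facts about normal order statistics. The first is classical: for each fixed $k$, $\sqrt{2\log M}\,(z_k-z_{k+1})$ converges in law to an exponential variable with mean $1/k$. The second is that $\sup_k\sqrt{\log M}\,(z_1-z_k)/k$ is bounded in probability.

To verify the second, let $q\sim\sqrt{2\log M}$ be the upper $1/M$ quantile, so that $q(z_1-q)$ is bounded in probability. The normal density at $q$ is at least $q/M$. For $0\le v\le q^2$, the expected number of points above $q-v/q$ is therefore at least $v$. For $A\ge2$ and $Ak\le q^2$, Chernoff's bound gives

$$\Pr(z_k<q-Ak/q)\le e^{-Ak/8},$$

which we sum over $k$. For larger $k$, use that $z_1-z_M\le3q$ w.h.p.

Let $D=y_1-y_2-\zeta$. By (15) and these two facts, there is a constant $A=A(\epsilon)$ such that, with probability at least $1-\epsilon$ for large $K$,

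$$y_2-y_k+\zeta\le AkD\quad\text{at }t_1,\text{ for all }3\le k\le M.\tag{16}$$

Moreover, for any fixed $k_0\ge2$, w.h.p.

$$y_i-y_j\ge2\zeta\quad\text{at }t_1,\text{ whenever }i\le k_0\text{ and }i<j\le M.\tag{17}$$

We assume (16) and (17), and choose $k_0$ at the end in terms of $A$. By (10) and Lemma 2(a), the gaps in (17) do not shrink while $y_1\le B+1$. So $x_i>x_j$ for these pairs throughout that period. Some good action survives by Lemma 1, so $y_1$ eventually reaches $B$.

**Step 2: The pack breaks up below $X$.** We have $\zeta\le D(t_1)$ and $D(t_2)\le K^{-2}$. By (12), (14) and the choice of $X$, this forces $y_*(t_2)<X$. Therefore $w(t_2)=K^{-2}$.

Comparing (13) with (14) gives $D(t_2)/w(t_2)\ge cD(t_1)/w(t_1)\ge cK^{-2}$. Thus

$$D(t_2)\ge cK^{-4},\qquad y_1(t_2)\le X+K^{-2}.\tag{18}$$

**Step 3: Gaps at the front keep pace.** Consider times after $t_1$ with $y_1\le B$. In Lemma 2(a), write

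$$\int_{\mu_j}^{\mu_i}G=\int_{x_j}^{x_i}G(\ell(x))\,\ell'(x)\,dx.$$

For $(i,j)=(1,2)$ or $(2,k)$, replacing $\ell'(x)$ by $\ell'(x_2)$ changes this integral by at most $C(x_i-x_j)\int_{\mu_j}^{\mu_i}G$. That is at most $C(x_i-x_j)\Gamma_1$.

Put $\psi=\kappa\ell'(x_2)G(\mu_2)$. Since $G$ is nondecreasing and $\Gamma_1\ge\Gamma_2$,

$$\Gamma_1-\Gamma_2\ge(\psi-C\Gamma_1)\,D,\qquad\Gamma_2-\Gamma_k\le(\psi+C\Gamma_1)(y_2-y_k+\zeta).$$

The logarithm of $(y_2-y_k+\zeta)/D$ therefore grows at rate at most $C\dot y_1$. So (16) persists while $y_1\le B$, with $A$ replaced by $A'=Ae^{C(B-x_0)}$.

**Step 4: The leader separates before the others advance.** From here on, constants may depend on $A$. When $D<1$ and $y_1\le B$, apply Lemma 2(b) to action 2 and the other actions among $1,\dots,k$. Take $k=\min(M,\lceil D^{-1/2}\rceil)$ and $\omega=A'kD$. This gives

$$\Gamma_2\le C\big(\sqrt D+1/K\big)G(\mu_2).$$

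For $D$ below a small constant $d_0$, (1) then gives $\Gamma_1-\Gamma_2\ge cD\,G(\mu_2)$. Hence

$$\dot y_2\le C\Big(\frac1{\sqrt D}+\frac1{KD}\Big)\dot D.$$

Integrate from $t_2$ and use (18). As long as $D\le d_0$ and $y_1\le B$, the value $y_2$ rises by at most $C\sqrt{d_0}+O(K^{-1}\log K)$.

Choose $d_0<\gamma$ so small that this keeps $y_2\le X+\gamma$. Then $y_1$ stays below $X+2\gamma+\zeta<B$ during this phase. So $D$ reaches $d_0$ at some time $t_3$, at which $y_2\le X+\gamma$.

**Step 5: All but $k_0$ actions are abandoned.** Fix a good action $j>k_0$. From $t_3$ until $y_1$ reaches $B$, at least $k_0$ actions lead $j$, and $\mu_1-\mu_j\ge cd_0$. By Lemma 2(c),

$$\Gamma_j\le\frac{C\,\Gamma_1}{k_0d_0}.$$

For a large enough constant $k_0$, the value $y_j$ therefore rises by less than $\gamma$ during this period.

When $y_1=B$, we have $x_1\ge B-1$ and $x_j\le X+3\gamma$, so $\mu_1-\mu_j>\bar\lambda$. Since $\mu_1$ never falls, $j$ is never chosen again. By Lemma 1, $S\le k_0$. ∎

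### C.2 Proof of Corollary 1

Let $\bar\lambda_k$ be the expected maximum of $k$ independent tastes. Then $\bar\lambda_k<\bar\lambda$ and $\bar\lambda_k\uparrow\bar\lambda$.

On $\{M\ge1\}$, only survivors are eventually chosen, and their beliefs tend to one. The strong law of large numbers, applied to each of the finitely many possible sets of survivors, gives $\Pi=1+\bar\lambda_S$ almost surely. Part (i) now follows from Theorem 1(ii) and Lemma 1. Part (ii) follows from Theorem 2. ∎

### C.3 Proof of Theorem 3

(i) Applying Theorem 1(i) to subsequences gives $\liminf\frac1K\log\frac1h\ge\rho^*$. Let $T=\lfloor1/(K^5h)\rfloor$. By Lemma 3(a), $\sum_i\mathbb E(\mu_{iT}-\mu_0)^2\le hT$.

By Doob's inequality, w.h.p. all beliefs stay within $K^{-2}$ of $\mu_0$ through date $T$. While they do, Lemma 2(a) shows that each action is chosen with probability at least $1/(2K)$. W.h.p. a bad action exists. Conditioning on $\theta$ and comparing with a binomial variable gives, w.h.p.,

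$$\mathsf{Err}\ge T/(4K)\ge e^{(\rho^*-o(1))K}.$$

(ii) By Theorem 1(ii) and a diagonal argument, there are parameters $p$ with $\frac1K\log\frac1p\to\rho^*$ and $V\to1$. Lemma 4(a) gives $\mathsf{Err}\le6K^4/p$ w.h.p.

(iii) Let $N=\lceil8h^{-1}\log K\rceil$. The first $T=2KN$ agents choose uniformly and independently. By Chernoff's bound, every action is chosen at least $N$ times, except with probability at most $Ke^{-N/4}\le1/K$.

Apply Lemma 3(b) with $\epsilon=\min(\bar\lambda,1-\bar\lambda)/3$. Except with probability $O(K^{-7})$, every belief is then within $\epsilon$ of the truth at all dates after disclosure. Good actions stay above $1-\epsilon>\bar\mu$, so they all survive. If $M\ge1$, bad actions trail by at least $1-2\epsilon>\bar\lambda$ and are never chosen again. Hence w.h.p. $E$ occurs and $\mathsf{Err}\le T$. ∎
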